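# Proof Notes: Tight Streaming Bounds for k-Systems with Nearly Feasible Queries

Claude

*Autonomous unpublished manuscript*

Throughout, $f$ is a non-negative submodular function with $f(\emptyset)=0$, not necessarily monotone. The constraint $(\mathcal N,\mathcal I)$ is a $k$-system for a real $k\ge1$, with $n$ elements and a known upper bound $\rho\ge2$ on its rank. We write $O$ for an optimal set and $S^*$ for the output, and call $f(O)/\mathbb E[f(S^*)]$ the ratio. Logarithms are to base 2.

The notes [1] end with a streaming algorithm of ratio $O(k\log\rho)$, obtained with $p=1/2$, $q=2$ and $\ell=\lceil\log\rho\rceil+3$. That algorithm evaluates $f$ on infeasible sets, which the offline algorithms in Sections 1–3 of [1] never do. We show that how far this ratio can be improved depends on how infeasible the queried sets may be.

**Definition.** A set is *$c$-feasible* if deleting at most $c$ of its elements makes it independent. A *$c$-feasible algorithm* reads $\mathcal N$ once, in adversarial order. It has an independence oracle and a value oracle. The value oracle returns $f(S)$ if $S$ is $c$-feasible and refuses otherwise.

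We use the element-store model of [2]. Queries and the output may contain only stored elements, and a discarded element cannot be recovered. Other memory and computation are unrestricted.

The case $c=0$ is the weak oracle of [2, 3]. The case $c=1$ allows every marginal $f(u|S)$ with $S\in\mathcal I$.

**Theorem.** Let $c\ge0$ and $m\ge1$ be integers, and put $\Lambda=\rho/(c+1)$.

1. Let $k>1$ and $\Lambda\ge\max\{2^{90},k^{20}\}$. Every randomized $c$-feasible algorithm that stores at most $m$ elements and makes at most $2^{\Lambda^{1/10}}$ queries has ratio at least
$$2^{-18}(k-1)\log\Lambda$$
on some instance with monotone $f$ and $n\le m\rho$.
2. There is a deterministic $0$-feasible algorithm of ratio $O(k\log\rho)$. For $1\le c\le\rho$ there is a deterministic $c$-feasible algorithm of ratio $O(k^2+k\log(\rho/c))$. Both store $O(\rho\log\rho)$ elements and make $O(n\log\rho)$ queries.

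For fixed $k\ge2$, a semi-streaming algorithm with polynomially many queries can therefore reach ratio $o(\log\rho)$ only by evaluating $f$ on sets that are $\rho^{1-o(1)}$ deletions away from independence.

The closest earlier lower bound is the $\Omega(k^2)$ bound of Buchbinder, Feldman, Liu and Sarkar [4], which holds for linear objectives and does not grow with the rank. With unrestricted value queries no bound can grow with the rank, because Haba, Kazemi, Feldman and Karbasi [5] achieve $O(k^2\log k)$. Part 1 thus gives an unbounded separation between the two kinds of oracle. The weak-oracle lower bound of [3], for a cardinality constraint, is a factor approaching 2.

Part 1 also separates every fixed $k>1$ from matroids, where $1$-feasible queries give ratio 4 for monotone $f$ [6].

## 1 Multiplicity Code + Submodular Function

The hard instance needs decoys of small total value, such that a new decoy still has full marginal gain. A $k$-system can only keep a solution out of a small region. We therefore need many small disjoint regions, any one of which protects that marginal gain. We obtain them from the bivariate multiplicity codes of Kopparty, Saraf and Yekhanin [7]. Lemma 1.1 is an erasure form of their local decoding argument.

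**Definition.** Fix powers of two $s\ge2$ and $Q\ge2s$. Let $T=Q^2$ and $D=Q/(2s)$. Identify the plane $\mathbb F_Q^2$ with $[T]$ in any order.

Split the $Q$ slopes into $D$ groups of size $2s$. The *bundle* $\Gamma_{t,j}$ is the union of the $2s$ lines through $t$ with slopes in group $j$, with $t$ itself removed. For fixed $t$, the $D$ bundles are disjoint.

A polynomial $P\in\mathbb F_Q[x,y]$ *vanishes to order $s$* at $t$ if $P(t+(x,y))$ has no monomial of degree below $s$. This imposes $b=s(s+1)/2$ linear conditions. For $A\subseteq[T]$, define

$$K(A)=\{P:\deg P<(s-1)Q,\ P\text{ vanishes to order }s\text{ at every point outside }A\},$$
$$g(A)=|A|-\frac{\dim K(A)}{b}.$$

A line is *clean* for $A$ if it contains fewer than $Q/s$ points of $A$.

**Lemma 1.1.** If $t\notin A$ and at least $s$ lines through $t$ are clean for $A$, then $g(t|A)=1$.

**Proof.** Let $P\in K(A+t)$. A clean line has at least $Q-Q/s$ points outside $A+t$. The restriction of $P$ to this line has at least $(s-1)Q$ roots counted with multiplicity, so it is the zero polynomial. Hence the equation of the line divides $P$.

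The $s$ clean lines give $s$ pairwise coprime linear factors that vanish at $t$. So $P$ vanishes to order $s$ at $t$, and $K(A+t)=K(A)$. □

**Lemma 1.2.** The function $g$ is monotone and submodular, with $g(\emptyset)=0$ and $g([T])\le3T/s$.

**Proof.** The space $K(A)$ is cut out of $K(A+t)$ by at most $b$ linear conditions, which gives monotonicity. Also
$$K(A)\cap K(B)=K(A\cap B),\qquad K(A)+K(B)\subseteq K(A\cup B).$$
So $\dim K$ is supermodular and $g$ is submodular.

By the argument of Lemma 1.1, a member of $K(\emptyset)$ is divisible by the equations of all $Q^2+Q$ lines. Its degree is below $Q^2$, so it is zero. Finally, $\dim K([T])=d(d+1)/2$ with $d=(s-1)Q$, and therefore
$$g([T])\le T\Big(1-\frac{(s-1)^2}{s(s+1)}\Big)\le\frac{3T}{s}.\qquad\square$$

Let $G:[0,1]^T\to\mathbb R$ be the multilinear extension of $g$. Its partial derivatives are non-negative and non-increasing in every coordinate, and $G\le3T/s$.

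**Proposition 1.** If $\sum_{i\in\Gamma_{t,j}}y_i\le Q/2$ for some $j\in[D]$, then $\partial_tG(y)\ge1/2$.

**Proof.** Let $A$ contain each $i\ne t$ independently with probability $y_i$, so that $\partial_tG(y)=\mathbb E[g(t|A)]$. If fewer than $s$ lines of the bundle are clean, then $|A\cap\Gamma_{t,j}|>Q$. By Markov's inequality this has probability at most $1/2$. Otherwise $g(t|A)=1$ by Lemma 1.1. □

## 2 Hidden Colorings + k-System

We hide one good element among many copies, as in [2, 8], and use layers of different sizes, as in [4]. Hiding independent sets behind a random partition is standard in oracle lower bounds; see [9].

---

**Construction 1: HardInstance**

**Input:** $k>1$, integers $c\ge0$ and $m\ge1$, and powers of two $s,L\ge2$ and $Q$ satisfying
$$96s\le(k-1)L,\qquad 2sL2^L\le Q.\tag{1}$$

**Output:** A random instance and its arrival order

1. Set $H=T/L$, $R=(c+1)Q^6$ and $\eta=Q^{-6}$.
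2. For each *phase* $t\in[T]$, create a set $V_t$ of $r_t=R\,2^{\lfloor(T-t)/H\rfloor}$ *slots*, each of weight $1/r_t$. Let $V=\bigcup_tV_t$.
3. Put $m$ elements in each slot, each with the weight of that slot. Let $\mathcal N_t$ be the elements in $V_t$.
4. Mark one uniformly random element in each slot. Let $M$ be the set of marked elements.
5. Split every $V_i$ into batches of $D$ slots. For each $t\in[T]$, form *coloring $t$* of $V$ by giving every batch a uniformly random bijection to $[D]$. Call its color classes $C_{t,1},\dots,C_{t,D}$.
6. Present $\mathcal N_1,\dots,\mathcal N_T$ in turn, each in a fixed order, with $\mathcal I$ and $f$ as defined below.

---

All random choices are independent. By (1), $D\ge L2^L\ge8$ and $Q\ge32$.

**Definition.** Write $w$ for total weight and $\sigma(S)$ for the set of slots used by $S$. Each $V_t$ has weight 1. Any $c$ elements or slots have total weight at most $c/R\le\eta$. Put

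$$B_{t,j}=\bigcup_{i\in\Gamma_{t,j}}V_i,\qquad\theta_t=\frac Q4-\frac{t}{8Q},$$
$$\mathcal J_t=\Big\{X\subseteq V_{\le t}:\ \min_jw(X\cap B_{t,j})\le\theta_t\ \text{ and }\ \min_jw(X\cap C_{t,j})\le\theta_t\Big\}.$$

Let $\mathcal I_t$ consist of the sets $S$ with at most one element per slot and with $\sigma(S)\in\mathcal J_1\cup\dots\cup\mathcal J_t$. Put $\mathcal I=\mathcal I_T$ and $\mathcal J=\bigcup_t\mathcal J_t$. These families are closed under taking subsets. Averaging over $j$ gives
$$X\subseteq V_{\le t}\ \text{ and }\ w(X)\le D\theta_t\quad\Longrightarrow\quad X\in\mathcal J_t.\tag{2}$$

For $Z\subseteq\mathcal N$, let $y_t(Z)=\min\{1,w(Z\cap\mathcal N_t)\}$. Let $\mathrm{top}(Z)$ be the last phase that $Z$ meets, with $\mathrm{top}(\emptyset)=0$. Define
$$\phi(Z)=2G(y(Z))+\eta\,\mathrm{top}(Z),\qquad f(S)=\min_{Z\subseteq S\setminus M}\big[\phi(Z)+w(S\setminus Z)\big].\tag{3}$$

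**Lemma 2.1.** For every $X\in\mathcal J$, at most $(k-1)|X|$ slots $z$ satisfy $X+z\notin\mathcal J$.

**Proof.** Call such slots blocked. Let $X\in\mathcal J_t$, witnessed by $B_{t,j}$ and $C_{t,j'}$. Every blocked slot lies in $B_{t,j}$, in $C_{t,j'}$, or in a phase after $t$. Each of the first two sets has at most $Tr_1/D$ slots, and $r_1=R2^{L-1}$. So the number of blocked slots is at most
$$\frac{2Tr_1}{D}+\sum_{i>t}r_i\overset{(a)}{\le}HR\,\frac{L2^L}{D}+2Hr_t\le3Hr_t,$$
where (a) holds because $r_i$ halves every $H$ phases.

Suppose that some slot is blocked. Applying (2) with index $T$ gives $w(X)+1/R>D\theta_T=T/(16s)$, so $w(X)\ge T/(32s)$. Every slot of $X$ has weight at most $1/r_t$. By (1),
$$(k-1)|X|\ge(k-1)\,r_t\,\frac{HL}{32s}\ge3Hr_t.\qquad\square$$

**Lemma 2.2.** The function $f$ is monotone and submodular, and $f(\emptyset)=0$.

**Proof.** The marginal gain of $e\in\mathcal N_t$ for $Z\mapsto G(y(Z))$ is
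$$\big(y_t(Z+e)-y_t(Z)\big)\,\partial_tG(y(Z)).$$
Both factors are non-negative and non-increasing in $Z$. The function $\mathrm{top}$ is monotone and submodular as well, and hence so is $\phi$. Also $f(\emptyset)=\phi(\emptyset)=0$.

Let $Z_1,Z_2$ attain the minimum in (3) for $S_1,S_2$. Using $Z_1\cup Z_2$ for $S_1\cup S_2$ and $Z_1\cap Z_2$ for $S_1\cap S_2$ proves submodularity. If $S_1\subseteq S_2$, using $Z_2\cap S_1$ for $S_1$ proves $f(S_1)\le f(S_2)$. □

**Proposition 2.** Every outcome of Construction 1 is a $k$-system of rank at most $|V|\le(c+1)Q^9$. It satisfies $f(O)\ge3T/4$ and
$$f(S)\le\frac{6T}{s}+\eta T+w(S\cap M)\qquad\text{for all }S\subseteq\mathcal N.\tag{4}$$

**Proof.** Let $S$ be a base of $U\subseteq\mathcal N$, and let $S'\subseteq U$ be independent. The elements of $S'$ occupy distinct slots, each of which belongs to $\sigma(S)$ or is blocked by it. Lemma 2.1 gives $|S'|\le k|S|$. Also $|V|\le TR2^L\le(c+1)Q^9$.

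The set $V\setminus(B_{T,1}\cup C_{T,1})$ belongs to $\mathcal J_T$ and has weight at least $T-2T/D\ge3T/4$. Its marked elements form an independent set whose value equals its weight. For (4), take $Z=S\setminus M$ in (3). □

## 3 Streaming + Randomized + Lower Bound

By (4), a good output must contain many marked elements. We show that the marks of a phase stay hidden until that phase is over.

**Definition.** A set $S\subseteq\mathcal N_{\le t}$ is *$t$-visible* if deleting at most $c$ elements puts it in $\mathcal I_t$. It is *$t$-typical* if $X=\sigma(S)$ satisfies
$$w(X\cap C_{i,j})>\frac{w(X)}{D}-\frac1{16Q}\qquad\text{for all }i>t,\ j\in[D].$$

**Lemma 3.1.** If $S$ is $t$-visible, then $f(S)=f(S\setminus\mathcal N_t)+w(S\cap\mathcal N_t)$.

**Proof.** It suffices to show, for every $Z\subseteq S$, that
$$\phi(Z)-\phi(Z\setminus\mathcal N_t)\ge w(Z\cap\mathcal N_t).\tag{5}$$
Indeed, the minimum in (3) can then be restricted to sets disjoint from $\mathcal N_t$, which gives the formula.

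Assume that $Z$ meets $\mathcal N_t$, since otherwise (5) is trivial. The term $\eta\,\mathrm{top}$ contributes at least $\eta$ to the left side. Choose $S'\subseteq S$ with $|S\setminus S'|\le c$ and $S'\in\mathcal I_t$, and choose $i\le t$ with $\sigma(S')\in\mathcal J_i$.

*Case $i<t$.* Here $S'$ avoids $\mathcal N_t$. So $w(Z\cap\mathcal N_t)\le\eta$, and (5) follows from the monotonicity of $G$.

*Case $i=t$.* For some $j$ we have
$$\sum_{a\in\Gamma_{t,j}}y_a(Z)\le\theta_t+\eta\le Q/2.$$
Since $G$ is affine in coordinate $t$, Proposition 1 shows that $2G$ contributes at least $y_t(Z)$ to the left side of (5). Moreover $w(Z\cap\mathcal N_t)\le1+\eta$, so $y_t(Z)+\eta\ge w(Z\cap\mathcal N_t)$. □

**Lemma 3.2.** Let $S\subseteq\mathcal N_{\le t}$.

1. If $S$ is $t$-typical, then $S\in\mathcal I$ exactly when $S\in\mathcal I_t$, and $S$ is $c$-feasible exactly when it is $t$-visible.
2. For fixed $S$, the probability over the colorings $t+1,\dots,T$ that $S$ is not $t$-typical is at most $TDe^{-2Q}$.

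**Proof.** For part 1, it is enough to show that every $S'\in\mathcal I$ with $S'\subseteq S$ and $|S\setminus S'|\le c$ lies in $\mathcal I_t$. Write $X=\sigma(S)$ and $X'=\sigma(S')$, and suppose that $X'\in\mathcal J_i$ with $i>t$. Then $w(X\cap C_{i,j})\le\theta_i+\eta$ for some $j$. Typicality gives
$$\frac{w(X')}{D}\le\frac{w(X)}{D}<\theta_i+\eta+\frac1{16Q}\le\theta_i+\frac1{8Q}\le\theta_t.$$
By (2), $X'\in\mathcal J_t$.

For part 2, $w(X\cap C_{i,j})$ has mean $w(X)/D$ and is a sum of independent terms, one per batch. A batch in phase $a$ contributes a value in $[0,1/r_a]$. The squared lengths of these intervals sum to
$$\sum_{a\in[T]}\frac1{Dr_a}\le\frac{T}{DR}\le\frac1{8Q^4}.$$
By Hoeffding's inequality, a downward deviation of at least $1/(16Q)$ has probability at most $e^{-Q^2/16}\le e^{-2Q}$. Take a union bound over $i$ and $j$. □

**Proposition 3.** Every randomized $c$-feasible algorithm that stores at most $m$ elements and makes at most $2^Q$ queries has ratio at least $s/10$ on some outcome of Construction 1.

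**Proof.** Fix the algorithm's random bits. Phase $t$ of the run starts when the first element of $\mathcal N_t$ arrives, and phase $T$ includes the final computation. Every query in phase $t$ is a subset of $\mathcal N_{\le t}$.

Define an *ideal run* by answering a query $S$ in phase $t$ as follows.

- An independence query is answered according to $\mathcal I_t$.
- A value query receives $f(S\setminus\mathcal N_t)+w(S\cap\mathcal N_t)$ if $S$ is $t$-visible, and is refused otherwise.

We halt this run if it tries to exceed either resource bound. Up to the end of phase $t$, the ideal run is determined by the colorings $1,\dots,t$ and the marks in phases before $t$. This has two consequences.

First, condition on the $a$-th query being a given set $S$ asked in phase $t$. The later colorings keep their distribution, so Lemma 3.2(2) applies. The probability that some ideal query is not typical for its phase is therefore at most
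$$2^Q\,TD\,e^{-2Q}\le1/T,$$
where we used $T^2D\le Q^5\le2^Q$. If all ideal queries are typical, Lemmas 3.1 and 3.2(1) show by induction that the real and ideal runs coincide.

Second, let $U_t$ be the elements of $\mathcal N_t$ stored at the end of phase $t$ of the ideal run, with $U_t=\emptyset$ if the run was halted. This set is independent of the marks of phase $t$. It has at most $m$ elements, each marked with probability $1/m$, so $\mathbb E[w(U_t\cap M)]\le1/R$.

When the runs coincide, $S^*\subseteq\bigcup_tU_t$. In every case $w(S^*\cap M)\le T$. By (4),
$$\mathbb E[f(S^*)]\le\frac{6T}{s}+\eta T+\frac TR+1\le\frac{7T}{s}.$$
Averaging over the random bits shows that this bound holds for the randomized algorithm on some fixed instance. That instance has $f(O)\ge3T/4$, so the ratio is at least $3s/28\ge s/10$. □

It remains to choose the parameters for part 1 of the Theorem. We do not optimize the constants.

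Let $Q$ be the largest power of two with $Q^9\le\Lambda$. The assumptions on $\Lambda$ give $Q\ge2^{10}$, $Q\ge\Lambda^{1/10}$ and $k\le\sqrt Q$. Let $L$ be the largest power of two with $L\le\frac14\log Q$. Then
$$L\ge2,\qquad L\ge\tfrac1{80}\log\Lambda,\qquad4^L\le\sqrt Q.$$

If $(k-1)L<192$, the claimed ratio is below 1 and there is nothing to prove. Otherwise let $s\ge2$ be the largest power of two with $96s\le(k-1)L$. Condition (1) holds because
$$2sL2^L\le kL^22^L/48\le k4^L\le Q.$$

The rank is at most $|V|\le\rho$, the stream has $m|V|\le m\rho$ elements, and $2^{\Lambda^{1/10}}\le2^Q$. Proposition 3 gives a ratio of at least
$$\frac{s}{10}\ge\frac{(k-1)L}{1920}\ge2^{-18}(k-1)\log\Lambda.$$

## 4 Streaming + Two-Solution + Feasible Queries

The matching algorithms use known tools: disjoint solutions as in [1, 9], and the moving thresholds of [10].

---

**Algorithm 1: TwoSolutionThresholds**

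**Input:** the rank bound $\rho$ and the stream

**Output:** An independent set $S^*$

1. Set $\mu\leftarrow0$.
2. **foreach** arriving $u$ with $\{u\}\in\mathcal I$ **do**
   - Set $\mu\leftarrow\max\{\mu,f(\{u\})\}$ and $\Theta\leftarrow\{2^i:i\in\mathbb Z,\ \mu/(16\rho)\le2^i\le\mu\}$.
   - Give each new $\tau\in\Theta$ two empty sets $S_{\tau,1},S_{\tau,2}$. Delete the sets of thresholds that left $\Theta$.
   - For each $\tau\in\Theta$, add $u$ to the first $S_{\tau,i}$, if any, with $S_{\tau,i}+u\in\mathcal I$ and $f(u|S_{\tau,i})\ge\tau$. Test independence first.
3. **return** the best stored set, or $\emptyset$ if there is none.

---

**Definition.** Assume $f(O)>0$. Fix an order on $O$, and let $v(o)$ be the marginal gain of $o$ over its predecessors. Optimality and submodularity give $v(o)\ge0$, $v(O)=f(O)$, and $f(X)\ge v(X)$ for all $X\subseteq O$. For a power of two $\tau$, let
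$$O_\tau=\{o\in O:4\tau\le v(o)<8\tau\},\qquad O_{\ge\tau}=\{o\in O:v(o)\ge4\tau\}.$$
Let $\tau_0$ be the least power of two with $\tau_0\ge f(O)/(16\rho)$. Since $4\tau_0\rho<f(O)/2$,
$$v(O_{\ge\tau_0})\ge f(O)/2.\tag{6}$$

A threshold $\tau\ge\tau_0$ is never deleted, because $\mu\le f(O)$. Before it is created, all marginal gains are below $\tau$. We may therefore analyze it as if it had been present from the start, with empty sets if it is never created.

For disjoint $A$ and $B$, submodularity and non-negativity give
$$f(X)\le f(X\cup A)+f(X\cup B).\tag{7}$$

**Lemma 4.1.** For every power of two $\tau\ge\tau_0$, we have $v(O_\tau)\le24k\,f(S^*)$.

**Proof.** Let $S_1,S_2$ be the final sets for $\tau$, and put
$$Y_i=\{o\in O:o\in S_i\text{ or }S_i+o\notin\mathcal I\}.$$
The set $S_i$ is a base of $S_i\cup Y_i$, so $\tau|Y_i|\le k\tau|S_i|\le kf(S^*)$.

Each element of $X=O_\tau\setminus(Y_1\cup Y_2)$ was rejected by both sets for having gain below $\tau$. By (7),
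$$4\tau|X|\le f(X)\le f(S_1)+f(S_2)+2\tau|X|,$$
so $\tau|X|\le f(S^*)$. Hence $v(O_\tau)\le8\tau|O_\tau|\le8(2k+1)f(S^*)\le24kf(S^*)$. □

**Proposition 4.** Algorithm 1 is $0$-feasible and has ratio at most $48k(\log\rho+3)$. It stores $O(\rho\log\rho)$ elements and makes $O(n\log\rho)$ queries.

**Proof.** A non-empty class $O_\tau$ has $\tau\le f(O)/4$, so $O_{\ge\tau_0}$ consists of at most $\log\rho+3$ classes. Apply Lemma 4.1 and (6). The resource bounds follow from $|\Theta|\le\log\rho+5$. □

## 5 Streaming + Two-Pool + Nearly Feasible Queries

With $c$-feasible queries we can merge the classes of large gain, as long as they hold at most $c$ elements. The merging follows Crouch and Stubbs [11] and Haba et al. [5].

---

**Algorithm 2: TwoPoolMerge**

**Input:** $\rho$, an integer $1\le c\le\rho$, and the stream

**Output:** An independent set $S^*$

1. Maintain $\Theta$ as in Algorithm 1. Each $\tau\in\Theta$ has its own *pools* $E_1,E_2$, initially empty, and its own labels $\lambda$.
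2. **foreach** arriving $u$ with $\{u\}\in\mathcal I$, and each $\tau\in\Theta$ with $|E_1|,|E_2|<c$, **do**
   - Compute $\delta_i(u)=f(u|E_i)$ for $i=1,2$. Let $\delta(u)=\delta_j(u)$ be the larger value.
   - If $\delta(u)\ge\tau$, set $\lambda(u)=2^{\lfloor\log\delta(u)\rfloor}$ and *offer* $u$ to $E_j$.
   - Add an offered $u$ to $E_j$ if $\{e\in E_j:\lambda(e)=\lambda(u)\}+u\in\mathcal I$.
3. Build a base of each pool greedily, in non-increasing order of labels.
4. **return** the best of these bases, or $\emptyset$ if there is none.

---

Every value query is on an independent set or on a set of at most $c$ elements, so the algorithm is $c$-feasible.

**Lemma 5.1.** Every final pool $E$ satisfies $f(E)\le2\lambda(E)$ and $\lambda(E)\le2kf(S^*)$.

**Proof.** Each element raised the value of its pool by less than twice its label. This gives the first bound.

Let $S$ be the base built from $E$. Use superscripts to restrict a set by label. The set $E^{=a}$ is independent and $S^{\ge a}$ is a base of $E^{\ge a}$, so $|E^{=a}|\le k|S^{\ge a}|$. Summing over powers of two,
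$$\lambda(E)=\sum_aa|E^{=a}|\le k\sum_aa|S^{\ge a}|\le2k\lambda(S)\overset{(b)}{\le}2kf(S).$$
For (b), add the elements of $S$ in arrival order. By submodularity, each gains at least its label. □

**Lemma 5.2.** Let $\tau\ge\tau_0$ be a power of two. If neither of its pools reaches size $c$, then $v(O_{\ge\tau})\le48k^2f(S^*)$.

**Proof.** Put $W=O_{\ge\tau}$ and $\Sigma=\lambda(E_1)+\lambda(E_2)$. Lemma 5.1 gives $\Sigma\le4kf(S^*)$.

The set $E_j^{=a}$ is a base of the elements offered to $E_j$ with label $a$. So at most $k|E_j^{=a}|$ of those elements lie in $W$. Consequently the offered elements of $W$ have total $\delta$-value at most $2k\Sigma$. The remaining elements of $W$ have $\delta(o)<\tau$. For $i=1,2$, submodularity gives
$$f(W\cup E_i)\le2\lambda(E_i)+2k\Sigma+\tau|W|.$$
The two pools are disjoint, so (7) yields
$$v(W)\le f(W)\le(4k+2)\Sigma+2\tau|W|\le6k\Sigma+\tfrac12v(W).$$
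Thus $v(W)\le12k\Sigma\le48k^2f(S^*)$. □

**Proposition 5.** For $1\le c\le\rho$, running Algorithms 1 and 2 in parallel and returning the better output gives ratio at most
$$96k^2+48k\big(\log(\rho/c)+5\big).$$
This stores $O(\rho\log\rho)$ elements and makes $O(n\log\rho)$ queries.

**Proof.** Let $\tau_1$ be the least power of two with $\tau_1\ge f(O)/c$. Then $\tau_1\ge\tau_0$. If a pool $E$ of $\tau_1$ reaches size $c$, then
$$f(O)\le c\tau_1\le\lambda(E)\le2kf(S^*).$$
Otherwise Lemma 5.2 bounds $v(O_{\ge\tau_1})$. There are at most $\log(\rho/c)+5$ classes $O_\tau$ with $\tau_0\le\tau<\tau_1$, and Lemma 4.1 bounds each of them. Now apply (6).

Each threshold holds at most $2\rho+2c$ elements and uses $O(1)$ queries per element. □

Propositions 4 and 5 prove part 2 of the Theorem.

We can now compare the two parts. Consider $c$-feasible algorithms that store $\mathrm{poly}(\rho,\log n)$ elements and make $\mathrm{poly}(n,\rho)$ queries. Take $m$ in part 1 to be a sufficiently large fixed power of $\rho$. When $\Lambda\ge\log^{11}\rho$, the query allowance $2^{\Lambda^{1/10}}$ eventually exceeds every polynomial in $\rho$. For $k\ge2$ and $\rho\to\infty$, the optimal ratio of these algorithms is therefore
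$$\Theta(k\log\rho)\quad\text{if }c\le\sqrt\rho\text{ and }k\le\rho^{1/50},$$
$$\Theta\Big(k\log\frac{\rho}{c+1}\Big)\quad\text{if }\frac{\rho}{c+1}\ge\max\{2^k,\log^{11}\rho\}.$$

The dependence on $\rho$ disappears if any one of the following restrictions is lifted.

1. **Memory.** Algorithm 1 of [1] is offline, queries only feasible sets, and has ratio $k+2\sqrt k+2$.
2. **Adversarial order.** In random order, Aggarwal [12] obtains ratio $k+O(1)$ for monotone $f$ using only feasible queries.
3. **Near feasibility.** Proposition 5 with $c=\rho$ gives ratio $O(k^2)$.
4. **Number of queries.** In Algorithm 2, remove the size test and use
$$\delta_i(u)=\min\{f(u|A):A\subseteq E_i,\ A+u\in\mathcal I\}.$$
This variant is $0$-feasible. We have $f(u|E_i)\le\delta_i(u)\le f(\{u\})$, and (b) still holds because $S$ is independent. The proofs use no other property of $\delta_i$. Lemma 5.2 at $\tau_0$ and (6) then give ratio $96k^2$. Each pool has $O(\log\rho)$ labels, so $O(\rho\log^2\rho)$ elements are stored, but the number of queries may be exponential.

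The lower bound does not cover oracles that evaluate arbitrary unions of independent sets, as Algorithm 6 of [1] does. We leave open whether unions of two independent sets already allow a ratio independent of $\rho$ with polynomially many queries.
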